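# THE SIGN OF THE VIEW FACTOR OPERATOR AND A SHARP BOUND FOR THE RADIATIVE SPECTRAL GAP OF THREE-DIMENSIONAL CAVITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffuse radiation in a cavity is described by the view factor operator $K$ and the associated heat flux operator $G$. This paper studies how their spectra depend on the shape of a bounded Lipschitz cavity in $\mathbb R^3$, which may be nonconvex and contain obstacles. First, $K$ is shown to be positive semidefinite if and only if the cavity is a ball. Second, a sharp upper bound for the spectral gap of $G$ is derived. For black walls, it states that the gap is at most the sphericity of the cavity, with equality only for balls. Finally, for convex cavities, both ends of the nontrivial spectrum of $K$ are shown to have the size of the square root of the isoperimetric deficit, up to a logarithmic factor.

**Key words.** nonlocal radiation, view factor, spectral gap, isoperimetric inequality, rigidity, stability

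**AMS subject classifications.** 45C05, 49Q10, 52A40, 80A21

## 1. Introduction.

At the temperatures of crystal growth, the walls of a furnace cavity exchange much of their heat by radiation. Druet, Klein, Sprekels, Tröltzsch, and Yousept [DKSTY11] analyzed the optimal control of an induction furnace with this nonlocal effect. The present paper deals with a geometric question raised by their radiation operators.

**Problem formulation.** Let $D\subset\mathbb R^3$ be the cavity, with volume $V$, boundary $\Sigma$ of area $A$, and outward unit normal $N$. The view factor operator is

$$
(Kf)(x)=\int_\Sigma w(x,y)f(y)\,dS_y,\qquad
w(x,y)=\frac{N(x)\cdot(x-y)\;N(y)\cdot(y-x)}{\pi|x-y|^4}\,\Theta(x,y),
$$

where $\Theta(x,y)=1$ if $]x,y[\,\subset D$ and $\Theta(x,y)=0$ otherwise. For a wall of emissivity $\varepsilon$, the net heat flux is obtained by applying

$$
G=(I-K)\bigl(I-(1-\varepsilon)K\bigr)^{-1}\varepsilon
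$$

to the black body emission.

In [DKSTY11, Lemma B.2(2)], $K$ is stated to be positive semidefinite in $L^2(\Sigma)$. This is correct for a ball, where $w\equiv1/A$ and $K$ is the mean value operator $P$. It fails in general: the indicator $\chi$ of a flat piece of wall satisfies $\langle K\chi,\chi\rangle=0$ and $K\chi\neq0$. The control theory of that paper does not use this property and is not affected. We ask:

*For which cavities is $K$ positive semidefinite, and what does the spectrum of $K$ reveal about the shape of the others?*

Let $[-\lambda_-,\lambda_+]$ be the smallest interval containing the spectrum of $K-P$. Define the *sphericity* and the *isoperimetric deficit* by

$$
\Psi:=\frac{(36\pi V^2)^{1/3}}{A}\in\,]0,1],\qquad \delta:=1-\Psi .
$$

**Main results.** Our first contribution is that a bounded Lipschitz cavity has $\lambda_-=0$ only if it is a ball (Theorem 3.1). Every other cavity has a part of its wall whose view factor onto itself is smaller than its share of the total area.

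The second contribution concerns the spectral gap $\gamma$ of $G$, which measures how strongly radiation counteracts a nonuniform emission. For every bounded Lipschitz cavity and every emissivity bounded away from zero,

$$
\frac1\gamma\ \ge\ \frac1\Psi+\Bigl(\frac1A\int_\Sigma\frac{\varepsilon}{1-\varepsilon}\,dS\Bigr)^{-1},
$$

with equality exactly for balls of constant emissivity (Theorem 4.1). In particular, $\lambda_+\ge\delta$.

Third, for convex cavities other than balls we prove, with absolute constants,

$$
\lambda_+\lambda_-\ge c\,\delta,\qquad
c\sqrt{\delta/\log(2/\delta)}\ \le\ \lambda_\pm\ \le\ C\sqrt{\delta\log(2/\delta)}
$$

(Theorem 5.1). The first estimate has the optimal order.

**Earlier work.** The operator $K$ is also the transition operator of the stochastic billiard with the cosine law [CPSV09], whose mixing in convex bodies is estimated in [DV15]. For the spectral theory of light transport, see [SS25].

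The closest results concern the identity $K=P$, which says that the two ends of a random chord are independent. Bilyk, Chang, Heinävaara, Matzke, and Steinerberger [BCHMS23] showed that it characterizes the ball in $\mathbb R^3$ among convex $C^2$ domains. Abas [Aba26] removed the smoothness assumption. He also proved that a convex $C^1$ body is close to a ball if the exit point is nearly uniform for every entry point. Our rigidity results need no convexity, and they replace the identity by either one of the inequalities $K\ge P$ and $K\le P$. Our stability result needs no smoothness and requires only one end of the spectrum to be small.

The bound for $\gamma$ resembles Weinstock's inequality for the Steklov problem, proved for convex sets in higher dimensions in [BFNT21]. A related inequality for the Neumann–Poincaré operator was obtained by Colbrook and Sadeghi [CS26]. To our knowledge, the three results above are new even for smooth convex cavities.

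The proofs borrow Stolarsky's invariance principle [Sto73], Weinberger's centering of trial functions [Wei56], and Fuglede's estimates [Fug89]. Integrating a pointwise inequality over all chords is a known route to sharp isoperimetric inequalities; see [KK19].

Section 2 fixes the setting. Sections 3, 4, and 5 treat positivity, the spectral gap, and stability, respectively. Tools for nearly spherical cavities are collected in Appendix A.

## 2. General assumptions and notation.

### 2.1. Assumptions on the data.

**(A1) Geometry.** The set $D\subset\mathbb R^3$ is a bounded, connected, open set with Lipschitz boundary. The boundary may be disconnected.

**(A2) Emissivity.** The function $\varepsilon$ is measurable, and $0<\varepsilon_l\le\varepsilon\le1$ on $\Sigma$ for some constant $\varepsilon_l$. We write $\rho:=1-\varepsilon$.

### 2.2. Notation.

A point of $\Sigma$ is *regular* if the local Lipschitz graph is differentiable there. Almost every point is regular. We set

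$$
Pf:=\frac1A\int_\Sigma f\,dS,\qquad \langle f,g\rangle:=P(f\cdot g),\qquad \|f\|^2:=\langle f,f\rangle,\qquad T:=K-P .
$$

Operators act componentwise on vector functions. On $\mathbb S^2$, the symbols $d\theta$ and $de$ denote surface measure, and $\nu_0$ is the uniform probability measure. If $n\in\mathbb S^2$ is fixed and $n'$ has law $\nu_0$, then $s=|n-n'|$ has density $s/2$ on $[0,2]$, and hence mean $4/3$.

We use the *chord measure*

$$
d\mu:=A^{-1}w(x,y)\,dS_x\,dS_y
$$

and abbreviate $\theta_{xy}:=(y-x)/|y-x|$. The next lemma is classical (cf. [CPSV09]).

**Lemma 2.1.** *Let (A1) hold. For regular $x$ and $N(x)\cdot\theta<0$, let $y(x,\theta)$ be the first point of $\Sigma$ on the open ray from $x$ in direction $\theta$. For Borel $f\ge0$,*

$$
(Kf)(x)=\frac1\pi\int_{N(x)\cdot\theta<0}|N(x)\cdot\theta|\,f(y(x,\theta))\,d\theta. \tag{2.1}
$$

*For each $\theta$ and almost every $\xi\in\theta^\perp$, the set $D\cap(\xi+\mathbb R\theta)$ consists of finitely many segments $]x_i,y_i[$, oriented along $\theta$. For Borel $F\ge0$,*

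$$
\int F\,d\mu=\frac1{\pi A}\int_{\mathbb S^2}\int_{\theta^\perp}\sum_iF(x_i,y_i)\,d\xi\,d\theta. \tag{2.2}
$$

*Proof.* The map $y\mapsto\theta_{xy}$ is locally Lipschitz on $\Sigma\setminus\{x\}$, with Jacobian $|N(y)\cdot\theta_{xy}|/|x-y|^2$. It is injective on the set of points visible from $x$. The image of this set lies between the open and the closed inward hemisphere. Thus the area formula gives (2.1).

The projection of $\Sigma$ onto $\theta^\perp$ has Jacobian $|N\cdot\theta|$. Hence almost every line in direction $\theta$ meets $\Sigma$ in finitely many points, all regular and with $N\cdot\theta\ne0$. The $x_i$ are those with $N\cdot\theta<0$. Now (2.2) follows from (2.1), Fubini's theorem, and the area formula for this projection. ∎

By (2.1), $K1=1$. Thus $\mu$ is a symmetric probability measure, $K$ is a self-adjoint contraction, and $G$ is well defined. Moreover,

$$
\mathcal E(f):=\langle(I-K)f,f\rangle=\frac12\int|f(x)-f(y)|^2\,d\mu. \tag{2.3}
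$$

The operator $T$ vanishes on constants and equals $K$ on functions of mean zero. Therefore $0\le\lambda_\pm\le1$, and $K$ is positive semidefinite if and only if $\lambda_-=0$.

## 3. Positivity of the view factor operator.

Let $\nu$ be the law of $N$ under $dS/A$. For $e\in\mathbb S^2$ and $t\in[-1,1]$, put $C_{e,t}:=\{n\in\mathbb S^2:n\cdot e>t\}$, and let $\chi_{e,t}$ be the indicator of $\{x\in\Sigma:N(x)\in C_{e,t}\}$. We introduce two nonnegative quantities:

$$
\mathcal D:=\frac1\pi\int_{\mathbb S^2}\int_{-1}^1\bigl(\nu(C_{e,t})-\nu_0(C_{e,t})\bigr)^2dt\,de,
$$

$$
\mathcal R:=\int\Bigl(|N(y)-N(x)|-\theta_{xy}\cdot\bigl(N(y)-N(x)\bigr)\Bigr)\,d\mu .
$$

**Theorem 3.1.** *Under (A1), the operator $K$ is positive semidefinite if and only if $D$ is a ball. If $D$ is not a ball, then $\langle K\chi_{e,t},\chi_{e,t}\rangle<(P\chi_{e,t})^2$ for some $(e,t)$.*

The proof rests on two lemmas.

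**Lemma 3.2.** *Under (A1),*

$$
\mathcal D+\mathcal R=-\frac1\pi\int_{\mathbb S^2}\int_{-1}^1\langle T\chi_{e,t},\chi_{e,t}\rangle\,dt\,de\ \le\ \frac43\,\lambda_- . \tag{3.1}
$$

*Proof.* For unit vectors $n,n'$,

$$
\int_{\mathbb S^2}\int_{-1}^1\bigl(1_{C_{e,t}}(n)-1_{C_{e,t}}(n')\bigr)^2dt\,de=\int_{\mathbb S^2}|(n-n')\cdot e|\,de=2\pi|n-n'|. \tag{3.2}
$$

Integrate (3.2) in both variables against $\nu-\nu_0$, which has total mass zero. Since the mean distance from a fixed point under $\nu_0$ is $4/3$, we obtain Stolarsky's identity

$$
\iint|n-n'|\,d\nu\,d\nu=\frac43-\mathcal D. \tag{3.3}
$$

Integrating (3.2) against $\nu\otimes\nu$ therefore gives

$$
\frac1\pi\iint\langle(I-P)\chi_{e,t},\chi_{e,t}\rangle\,dt\,de=\frac43-\mathcal D. \tag{3.4}
$$

On the other hand, (2.1) shows that the cosine $-N(x)\cdot\theta_{xy}$ has mean $2/3$ under $\mu$. By symmetry, so does $N(y)\cdot\theta_{xy}$. Hence

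$$
\int\theta_{xy}\cdot\bigl(N(y)-N(x)\bigr)\,d\mu=\frac43 ,
$$

which is the same constant as in (3.3). Inserting $n=N(x)$, $n'=N(y)$ in (3.2) and using (2.3), we find

$$
\frac1\pi\iint\langle(I-K)\chi_{e,t},\chi_{e,t}\rangle\,dt\,de=\int|N(y)-N(x)|\,d\mu=\frac43+\mathcal R. \tag{3.5}
$$

The difference of (3.5) and (3.4) is the identity in (3.1). The inequality follows from $-T\le\lambda_-(I-P)$ and (3.4). ∎

**Lemma 3.3.** *If (A1) holds and $\mathcal R=0$, then $D$ is a ball.*

*Proof.* By Fubini's theorem, almost every $x$ is regular and has the following property:

$$
N(y)-N(x)\in[0,\infty[\,\cdot\,(y-x)\quad\text{for a.a. } y \text{ with } w(x,y)>0. \tag{3.6}
$$

*Step (i). Every $y_0\in\Sigma$ has a neighborhood that is visible from such a point $x$.* Since $\Sigma$ is Lipschitz, there are $t_0>0$ and a nonempty open set $W\subset\mathbb S^2$ such that $y+t\theta\in D$ for all $y\in\Sigma$ near $y_0$, all $\theta\in W$, and $0<t\le t_0$.

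The radial projection from $y_0$ maps null subsets of $\Sigma\setminus\{y_0\}$ to null sets. By the area formula, it also maps $\{x:N(x)\cdot(x-y_0)=0\}$ to a null set. We can thus choose a direction in $W$ whose ray from $y_0$ first hits $\Sigma$ at a regular point $x$ that satisfies (3.6) and $N(x)\cdot(x-y_0)>0$.

Let $U\ni y_0$ be a small piece of $\Sigma$ that is a Lipschitz graph over a disk. For $y\in U$, the segment $]x,y[$ lies in $D$. Near $y$, this follows from $\theta_{yx}\in W$. Near $x$, it follows from differentiability and transversality. In between, it follows from compactness. Since $W$ is open, $N(y)\cdot\theta_{yx}<0$ at regular $y\in U$. Thus $w(x,\cdot)>0$ almost everywhere on $U$.

*Step (ii). The set $U$ lies on a sphere.* For almost all $y\in U$, (3.6) gives $N(y)=N(x)+k\,(y-x)$. Here $k>0$, because $N(x)\cdot\theta_{xy}<0<N(y)\cdot\theta_{xy}$. From $|N(y)|=|N(x)|$ we get

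$$
k=k(y):=\frac{2N(x)\cdot(x-y)}{|x-y|^2}.
$$

This function is smooth for $y\ne x$, and

$$
\nabla k(y)=-\frac{2}{|x-y|^2}\bigl(N(x)+k(y)(y-x)\bigr).
$$

Its tangential gradient thus vanishes almost everywhere on $U$, so $k$ is constant on $U$. Consequently, $U$ is an open piece of the sphere with center $z=x-N(x)/k$ and radius $1/k$. Since $N(y)=k(y-z)$, the domain lies on the inner side of $U$.

*Step (iii).* By Step (ii), each component of $\Sigma$ is open and closed in a single sphere, so it is a whole sphere. Since $D$ is connected, it lies inside each of these spheres. Any two of them therefore enclose each other and coincide. Hence $D$ is a ball. ∎

*Proof of Theorem 3.1.* For a ball, $K=P\ge0$. Otherwise $\mathcal R>0$ by Lemma 3.3. Then (3.1) yields $\lambda_->0$ and a pair $(e,t)$ with $\langle T\chi_{e,t},\chi_{e,t}\rangle<0$. ∎

The theorem also decides when the nonlocal flux law is dominated by the local Stefan–Boltzmann law.

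**Corollary 3.4.** *Let (A1) and (A2) hold. Then $\langle Gf,f\rangle\le\langle\varepsilon f,f\rangle$ for all $f\in L^2(\Sigma)$ if and only if $D$ is a ball.*

*Proof.* The map $f\mapsto R:=(I-\rho K)^{-1}\varepsilon f$ is a bijection of $L^2(\Sigma)$. From $\varepsilon f=R-\rho KR$ and $Gf=R-KR$, we obtain $\varepsilon f-Gf=\varepsilon KR$. Hence

$$
\langle\varepsilon f-Gf,f\rangle=\langle KR,R\rangle-\langle\rho KR,KR\rangle .
$$

For a ball, this equals $(PR)^2P\varepsilon\ge0$. Otherwise it is negative for some $R$, by Theorem 3.1. ∎

## 4. The spectral gap.

We now turn to the upper end of the spectrum. Define

$$
\gamma:=\inf\{\langle Gf,f\rangle: Pf=0,\ \|f\|=1\},\qquad M:=P(\varepsilon/\rho)\in\,]0,\infty].
$$

**Theorem 4.1.** *Let (A1) and (A2) hold. Then*

$$
\gamma\le\Bigl(\frac1\Psi+\frac1M\Bigr)^{-1}, \tag{4.1}
$$

*with equality if and only if $D$ is a ball and $\varepsilon$ is constant almost everywhere. Moreover, $\lambda_+\ge\delta$, with equality only for balls.*

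The main step is an energy estimate for the trial function $\omega(x):=x/|x|$.

**Lemma 4.2.** *Under (A1), $\mathcal E(\omega)\le\Psi$ for every position of the origin. The inequality is strict if $D$ is not a ball.*

*Proof.* By scaling, assume $V=4\pi/3$, so that $\Psi=4\pi/A$.

*Step (i). An inequality on each line.* Consider a line $z=\xi+t\theta$ as in Lemma 2.1, with $p:=|\xi|>0$. Parametrize it by $\beta=\arctan(t/p)$. Its intersection with $D$ corresponds to a set $E\subset\,]-\pi/2,\pi/2[$, which consists of intervals of lengths $\alpha_i$. We have $\alpha:=\sum\alpha_i<\pi$ and

$$
\tfrac12|\omega(x_i)-\omega(y_i)|^2=1-\cos\alpha_i .
$$

The function $1-\cos$ is superadditive on $[0,\pi]$, because

$$
\cos a+\cos a'-1-\cos(a+a')=4\sin\tfrac a2\,\sin\tfrac {a'}2\,\cos\tfrac{a+a'}2 .
$$

Put $u:=1-\cos(\alpha/2)\ge0$. Then $\sum(1-\cos\alpha_i)\le1-\cos\alpha=4u-2u^2$. Since $|\sin\beta|$ increases with $|\beta|$, we also have $\int_E|\sin\beta|\,d\beta\ge2u$. Therefore

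$$
\sum_i(1-\cos\alpha_i)-2p\int_E|\sin\beta|\,d\beta\ \le\ 4(1-p)u-2u^2\ \le\ 2(1-p)_+^2 . \tag{4.2}
$$

The last inequality is strict if $p>1$ and the line meets $D$.

*Step (ii). Integration over all lines.* Note that $p\,d\beta=\cos^2\beta\,dt$ and $\sin\beta=\omega(z)\cdot\theta$. With $g(\tau):=2|\tau|(1-\tau^2)$, the relations (2.2), (2.3), and (4.2) give

$$
\pi A\,\mathcal E(\omega)\le\int_D\int_{\mathbb S^2}g(\omega(z)\cdot\theta)\,d\theta\,dz+4\pi\int_{\mathbb R^2}2(1-|\xi|)_+^2\,d\xi .
$$

The integral over $\mathbb S^2$ equals $2\pi$ for every $z\ne0$, and the integral over $\mathbb R^2$ equals $\pi/3$. Hence

$$
\pi A\,\mathcal E(\omega)\le2\pi V+\frac{4\pi^2}3=4\pi^2,
$$

as claimed.

If $D$ is not the unit ball, then it contains a point with $|z|>1$, since it is a Lipschitz domain of the same volume. The lines with $p>1$ that meet $D$ then have positive measure, and the inequality is strict. ∎

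*Proof of Theorem 4.1.* Place the origin at a minimizer of the coercive $C^1$ function $z\mapsto\int_\Sigma|x-z|\,dS_x$. Then $P\omega=0$ and $\|\omega\|=1$. Consequently,

$$
\lambda_+\ge\langle T\omega,\omega\rangle=1-\mathcal E(\omega),
$$

and the assertion on $\lambda_+$ follows from Lemma 4.2.

For $f\in L^2(\Sigma)$, let $R$ be as in Corollary 3.4 and put $q:=Gf=(I-K)R$. Then $f=R+(\rho/\varepsilon)q$, so that

$$
\langle q,f\rangle=\mathcal E(R)+\langle(\rho/\varepsilon)q,q\rangle .
$$

For $t\in[0,1]$, write $\langle q,f\rangle=t\langle(I-K)R,f\rangle+(1-t)\langle q,f\rangle$. The Cauchy–Schwarz inequality yields

$$
\langle Gf,f\rangle\le t^2\mathcal E(f)+(1-t)^2\langle(\varepsilon/\rho)f,f\rangle,
$$

where the last term is omitted if $t=1$. Summing over the components of $\omega$, we arrive at

$$
\gamma\le\langle G\omega,\omega\rangle\le t^2\mathcal E(\omega)+(1-t)^2M .
$$

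Choose $t=M/(M+\Psi)$, or $t=1$ if $M=\infty$. Lemma 4.2 then gives (4.1), with strict inequality unless $D$ is a ball.

For a ball, Corollary 3.4 and Jensen's inequality give

$$
\gamma\le P\varepsilon\le(1+1/M)^{-1}.
$$

The second inequality is strict unless $\varepsilon$ is constant. If $\varepsilon$ is constant, then $G=\varepsilon(I-P)$, and equality holds. ∎

## 5. Stability for convex cavities.

From now on, $L:=\log(2/\delta)$. The positive constants $c$, $C$, and those implied by $O(\cdot)$ are absolute.

**Theorem 5.1.** *Let $D\subset\mathbb R^3$ be a bounded convex domain that is not a ball. Then*

$$
\lambda_+\lambda_-\ge c\,\delta,\qquad c\sqrt{\delta/L}\le\lambda_\pm\le C\sqrt{\delta L}. \tag{5.1}
$$

We first exclude that $\lambda_-$ is small far from the ball.

**Lemma 5.2.** *If $D_j$ are bounded convex domains with $\lambda_-(D_j)\to0$, then $\delta(D_j)\to0$.*

*Proof.* Normalize so that $A_j=4\pi$ and $0\in D_j$. By (3.3), $\mathcal D$ is a weakly continuous function of $\nu$. It vanishes only at $\nu_0$, since a measure is determined by almost all of its one-dimensional projections. Thus Lemma 3.2 implies $\nu_j\to\nu_0$ weakly.

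For $z\in D_j$ and large $j$, the isoperimetric inequality and convexity give

$$
4\pi\ge3V_j=\int_{\Sigma_j}x\cdot N\,dS\ge4\pi\int(z\cdot n)_+\,d\nu_j(n)\ge\frac{4\pi}5|z| .
$$

The sets are therefore uniformly bounded. By Blaschke's selection theorem, every subsequence of the closures has a further subsequence converging to a compact convex set. Surface area measures are weakly continuous, so the limit has surface area measure $4\pi\nu_0$. It therefore has interior points, and it is a unit ball by Minkowski's uniqueness theorem (see [Sch14, sections 1.8, 4.2, and 8.1]). Hence $V_j\to4\pi/3$. ∎

In the next two lemmas, $D$ is convex, $V=4\pi/3$, the barycenter is $0$, and $0<\delta\le\delta_0$ for a small absolute $\delta_0$. By Lemma A.1,

$$
\Sigma=\{(1+h(\omega))\,\omega:\omega\in\mathbb S^2\},
$$

and we identify functions on $\Sigma$ and on $\mathbb S^2$. Put $\eta:=(\delta L)^{1/4}$. Then

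$$
\frac{dS}{4\pi}=\bigl(1+O(|h|+|\nabla h|^2)\bigr)\,d\nu_0,\qquad \frac{dS}{A}=\bigl(1+O(\eta^2)\bigr)\,d\nu_0. \tag{5.2}
$$

Write $x=(1+h)\omega$ and $y=(1+h')\omega'$, where primes denote evaluation at $\omega'$. Set

$$
s:=|\omega-\omega'|,\qquad b:=|h|+|h'|+|\nabla h|+|\nabla h'|+\frac{|h-h'|}{s}.
$$

To estimate $|h-h'|$, integrate $\nabla h$ along the great circle arc from $\omega$ to $\omega'$. Lemma A.1 and rotation invariance then show that

$$
b\le C\eta,\qquad\text{and the mean of $b^2$ over the pairs at any fixed distance $s$ is at most $C\delta$.} \tag{5.3}
$$

Let $K'$ be the operator with kernel $w-1/(4\pi)$. Since $K-K'$ maps into the constants, $T=(I-P)K'$.

**Lemma 5.3.** *For almost all $(\omega,\omega')$,*

$$
4\pi w=1+k_h+O(b^2/s^2),\qquad k_h:=-h-h'+\frac{2(\nabla h\cdot\omega'+\nabla h'\cdot\omega)}{s^2}=O(b/s). \tag{5.4}
$$

*Moreover, $\|T\|\le C\eta^2$.*

*Proof.* With $r=1+h$ and $r'=1+h'$, we have

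$$
|x-y|^2=rr's^2+(h-h')^2=s^2\bigl(1+h+h'+O(b^2)\bigr).
$$

The normal $N(x)$ is a positive multiple of $\omega-\nabla h/r$, and $|\nabla h\cdot\omega'|\le s|\nabla h|$. Hence

$$
N(x)\cdot(x-y)=\frac{\frac12r's^2+h-h'+\frac{r'}{r}\nabla h\cdot\omega'}{\sqrt{1+|\nabla h|^2/r^2}}=\frac{s^2}2+X+O(sb^2), \tag{5.5}
$$

where $X:=\frac12h's^2+h-h'+\nabla h\cdot\omega'=O(sb)$. Multiplying by the same expression with $x$ and $y$ exchanged gives

$$
\frac{s^4}4(1+h+h')+\frac{s^2}2(\nabla h\cdot\omega'+\nabla h'\cdot\omega)+O(s^2b^2).
$$

The factor $\Theta$ can be omitted for convex $D$, so division by $|x-y|^4$ proves (5.4).

Now split the kernel of $K'$ at $s=\eta$. For $s>\eta$, it is $O(b/s)$ by (5.3) and (5.4). The squared Hilbert–Schmidt norm of this part is at most

$$
C\delta\int_\eta^2\frac{ds}{s}\le C\delta L=C\eta^4 .
$$

For $s\le\eta$, (5.5) gives $|N(x)\cdot\theta_{xy}|\le C\eta$. By (2.1), $\int_{s\le\eta}w\,dS_y\le C\eta^2$, and the same bound holds for the constant kernel. The Schur test bounds the norm of this symmetric part by $C\eta^2$. ∎

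**Lemma 5.4.** *Put $\zeta:=\eta L\sqrt\delta$. Then $\|T\omega\|^2\ge c\,\delta$ and $|\langle T\omega,\omega\rangle|\le C\zeta$.*

*Proof.* We compare $K'\omega$ with the function

$$
Y[h](\omega):=\int k_h(\omega,\omega')\,\omega'\,d\nu_0(\omega').
$$

*Step (i). The region $s>\delta^2$.* By (5.2)–(5.4), the two integrands, taken with respect to $\nu_0$, differ by $O(b^2/s^2)=O(\eta b/s^2)$. Integrate first over the circles of fixed $s$. Minkowski's inequality and (5.3) bound the $L^2$ norm of the resulting error by

$$
C\eta\sqrt\delta\int_{\delta^2}^2\frac{ds}s\le C\zeta .
$$

*Step (ii). The region $s\le\delta^2$.* The constant kernel and $k_h=O(1/s)$ contribute $O(\delta^2)$. It remains to bound $\phi(x):=\int_{s\le\delta^2}w\,dS_y$.

The domain contains the ball $B_{1/2}$ of radius $1/2$ about the origin. By convexity, $(1-\tau)D+B_{\tau/2}\subset D$ for $0<\tau<1$. Every line meeting $(1-\tau)D$ thus cuts a chord of length at least $\tau$ from $D$. The measure of the lines meeting $(1-\tau)D$ is $(1-\tau)^2$ times that of the lines meeting $D$. Hence (2.2) gives

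$$
\mu(|x-y|<\tau)\le1-(1-\tau)^2\le2\tau .
$$

Since $0\le\phi\le1$ and $|x-y|<2s$, we conclude that $\|\phi\|^2\le P\phi\le4\delta^2$.

*Step (iii). Conclusion.* So far, $\|K'\omega-Y[h]\|\le C\zeta$. Let $\tilde h$ be $h$ with its spherical harmonic components of degrees $0$ and $1$ removed. The volume and barycenter conditions read

$$
\int(1+h)^3\,d\nu_0=1,\qquad \int(1+h)^4\,\omega\,d\nu_0=0 .
$$

They imply $\|h-\tilde h\|_{H^1}\le C\|h\|_{L^2}^2\le C\delta$. By Lemmas A.1 and A.2, the function $Z:=Y[\tilde h]$ satisfies

$$
\|Y[h]-Z\|\le C\delta,\qquad c\,\delta\le\|Z\|^2\le C\delta,\qquad \int Z\,d\nu_0=0,\qquad\int Z\cdot\omega\,d\nu_0=0 .
$$

In view of (5.2), $|PZ|+|\langle Z,\omega\rangle|\le C\eta^2\sqrt\delta\le C\zeta$. Therefore $\|T\omega-Z\|\le C\zeta$. Both claims follow, since $\zeta=o(\sqrt\delta)$ as $\delta\to0$. ∎

*Proof of Theorem 5.1.* Let $\delta\le\delta_0$. Lemma 5.3 gives the upper bounds in (5.1). By the spectral theorem, $(\lambda_+-T)(T+\lambda_-)\ge0$. Testing with $\omega$ and using Lemmas 5.3 and 5.4, we obtain

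$$
\lambda_+\lambda_-\ \ge\ \|T\omega\|^2-(\lambda_+-\lambda_-)\langle T\omega,\omega\rangle\ \ge\ c\,\delta-C\delta^{5/4}L^{7/4}.
$$

This proves the product estimate once $\delta_0$ is fixed small enough.

For $\delta>\delta_0$, Theorem 4.1 gives $\lambda_+\ge\delta_0$, and Lemma 5.2 gives $\lambda_-\ge c$. Since $\lambda_\pm\le1$, the product estimate and the upper bounds hold in this range too.

In both cases, the lower bounds follow by dividing the product estimate by the upper bounds. ∎

*Remark 5.5.* The product estimate has the optimal order. For the ellipsoid $\{x\cdot Qx<1\}$ with $Q$ symmetric, $\det Q=1$, and $Q$ close to $I$,

$$
w(x,y)=\frac{(\theta_{xy}\cdot Q\theta_{xy})^2}{4\pi\,|Qx|\,|Qy|}.
$$

Hence $\|T\|\le C|Q-I|\le C\sqrt\delta$ by Lemma A.1. We do not know whether the logarithms in (5.1) are necessary.

*Remark 5.6.* Convexity cannot be dropped from Theorem 5.1. Let $D$ be the union of two overlapping unit balls, where each sphere loses the fraction $\tau$ of its area. The two diagonal blocks of $K$ have the constant kernel $1/(4\pi)$ and are positive semidefinite. The off-diagonal part has row integrals $\tau$. Thus $\lambda_-\le\tau$, whereas $\delta\to1-2^{-1/3}$ as $\tau\to0$.

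## Appendix A. Tools for nearly spherical cavities.

The following estimates are due to Fuglede [Fug89, sections 1 and 2]. His deficiency equals $\delta/(1-\delta)$.

**Lemma A.1.** *There is $\delta_0>0$ with the following property. Let $D\subset\mathbb R^3$ be convex, with volume $4\pi/3$, barycenter $0$, and $0<\delta\le\delta_0$. Then its radial function $1+h$ is Lipschitz on $\mathbb S^2$, and*

$$
c\,\delta\le\|\nabla h\|_{L^2}^2\le\|h\|_{H^1}^2\le C\delta,\qquad \|h\|_{L^\infty}+\|\nabla h\|_{L^\infty}^2\le C\sqrt{\delta L}.
$$

**Lemma A.2.** *The linear map $Y$ is bounded from $H^1(\mathbb S^2)$ to $L^2(\mathbb S^2)^3$. If $h=\sum_{l\ge2}h_l\in H^1(\mathbb S^2)$, with spherical harmonics $h_l$ of degree $l$, then*

$$
Y[h]=h\,\omega+\sum_{l\ge2}\Bigl(\frac12+\frac1{l(l+1)}\Bigr)\nabla h_l. \tag{A.1}
$$

*For such $h$, we have $\|Y[h]\|_{L^2}\ge\frac12\|\nabla h\|_{L^2}$, and both $Y[h]$ and $Y[h]\cdot\omega$ have $\nu_0$-mean zero.*

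*Proof.* Boundedness follows from

$$
|k_h|\le|h|+|h'|+\frac{2(|\nabla h|+|\nabla h'|)}{s}
$$

and the Schur test. It thus suffices to verify (A.1) for $h=h_l$. Put $\Lambda:=l(l+1)$. The terms $-h-h'$ of $k_h$ contribute nothing.

Integration against $\mathcal G:=2\log s$ with respect to $\nu_0$ inverts the Laplace–Beltrami operator $\Delta$ on functions of mean zero. Furthermore,

$$
\frac{2\nabla h\cdot\omega'}{s^2}=-\nabla h\cdot\nabla_\omega\mathcal G .
$$

We use this identity and its counterpart with $\omega$ and $\omega'$ exchanged, and we integrate the latter term by parts. Since $\Delta\omega_i=-2\omega_i$ and $\nabla\omega_i\cdot\nabla h=(\nabla h)_i$, we get

$$
Y[h]_i=-\nabla h\cdot\nabla\Delta^{-1}\omega_i+\Delta^{-1}\operatorname{div}(\omega_i\nabla h)=\tfrac12(\nabla h)_i+\Delta^{-1}\bigl((\nabla h)_i-\Lambda h\omega_i\bigr).
$$

Componentwise, $\Delta(h\omega)=-(\Lambda+2)h\omega+2\nabla h$. The field $\nabla h+lh\omega$ is the Euclidean gradient of the harmonic extension of $h$, so its components have degree $l-1$. Combining these two facts gives $\Delta(\nabla h)=-\Lambda\nabla h+2\Lambda h\omega$. Therefore

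$$
\Delta\bigl(\Lambda^{-1}\nabla h+h\omega\bigr)=\nabla h-\Lambda h\omega .
$$

For $l\ge2$, both $h\omega$ and $\nabla h$ have mean zero, and (A.1) follows.

The remaining claims hold because the fields $\nabla h_l$ are tangential and mutually orthogonal in $L^2$. ∎
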